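# Short Proofs of Tight Performance Guarantees for Imitator Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral Cloning (BC) fits a policy to the actions of an expert. For continuous actions, Maran, Metelli, and Restelli proved that the value function of a Lipschitz policy in a Lipschitz Markov Decision Process is Hölder continuous, and they deduced a performance bound for BC with a tight exponent. In this paper, we give short, self-contained proofs of both results, with the same constants. We first observe that the expected reward at any fixed time is both bounded and Lipschitz. Hölder continuity follows by taking the geometric mean of these two estimates and summing a geometric series. We then derive the performance bound directly from the definition of the Wasserstein distance. Finally, we obtain tightness, for every choice of the Lipschitz constants, from a single term of the return. No coupling, duality theorem, or fixed-point argument is used.

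## 1 Introduction

An agent that learns from demonstrations rarely reproduces them exactly, and the environment can amplify its mistakes. A basic question about Behavioral Cloning (BC) is therefore how much return is lost for a given error in the actions.

Maran, Metelli, and Restelli (2023), henceforth MMR, answered this question for continuous actions, measuring the error in Wasserstein distance. The Q-function was known to be Lipschitz when $\gamma L_p(1+L_\pi)<1$, where $\gamma$ is the discount factor and $L_p,L_\pi$ are the Lipschitz constants of the transitions and of the policy (Rachelson and Lagoudakis 2010). The main result of MMR is that, on bounded spaces, Hölder continuity survives without this condition and determines the error rate of BC.

Their proof runs value iteration inside a Hölder class. The assumptions, however, only control integrals of *Lipschitz* functions. To bridge the gap, they pass to couplings by Kantorovich–Rubinstein duality and derive an inequality for Hölder integrands. They then transfer Hölder constants between Q-functions and V-functions, solve a recurrence, and pass to the limit. Later proofs of related statements either iterate in a Hölder class as well (Wang, Blanchet, and Glynn 2026; Chen, Isik, and Milz 2026), or compare two trajectories and split the horizon at a suitable time (Wang, Herbert, and Gao 2023; Harder and Peitz 2024).

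**Original Contributions.** The two theorems below are due to MMR. Our contribution is a simpler route to them.

1. We prove the Hölder continuity of the Q-function with no auxiliary lemma. The only functions we integrate are Lipschitz, and the Hölder exponent enters once, through an inequality between two numbers (Section 3).
2. We prove the performance bound, for an arbitrary Hölder Q-function, without optimal transport theory (Section 4.1).
3. We prove tightness from one term of the return. The argument covers every $L_\pi\ge0$, whereas the original example has $L_\pi=0$ (Section 4.2).

## 2 Preliminaries

We fix the notation for metric spaces (Section 2.1) and for decision processes (Section 2.2).

### 2.1 Mathematical Background

**Lipschitz and Hölder Continuity.** Let $0<\alpha\le1$. A real function $f$ on a metric space is $(\alpha,L)$-*Hölder continuous*, or $(\alpha,L)$-HC, if $|f(x)-f(y)|\le L\,d(x,y)^\alpha$ for all $x,y$. When $\alpha=1$, we call it $L$-*Lipschitz continuous*, or $L$-LC.

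**Wasserstein Distance.** As in MMR, the distance $\mathcal W(\nu,\nu')$ between two Borel probability measures is the supremum of $|\int f\,\mathrm d\nu-\int f\,\mathrm d\nu'|$ over integrable $1$-LC functions. Thus, for every integrable $k$-LC function $f$,

$$
\Big|\int f\,\mathrm d\nu-\int f\,\mathrm d\nu'\Big|\le k\,\mathcal W(\nu,\nu'). \tag{1}
$$

For Dirac measures, $\mathcal W(\delta_x,\delta_y)=d(x,y)$. We use nothing else about $\mathcal W$.

### 2.2 Markov Decision Processes

A Markov Decision Process (MDP) consists of metric spaces of states $\mathcal S$ and actions $\mathcal A$, a transition kernel $p$, a measurable reward $r$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$. A policy $\pi$ is a Markov kernel from $\mathcal S$ to $\mathcal A$. We give $\mathcal S\times\mathcal A$ the metric $d=d_{\mathcal S}+d_{\mathcal A}$, whose diameter is $D:=\operatorname{diam}(\mathcal S)+\operatorname{diam}(\mathcal A)$.

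**Value Functions.** With $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim p(\cdot|s_t,a_t)$, set

$$
Q^\pi(s,a):=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V^\pi(s):=\int Q^\pi(s,a)\,\pi(\mathrm da|s).
$$

The return is $J^\pi:=\int V^\pi\,\mathrm d\mu$. The visitation distribution is $d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t\in\cdot)$, where $s_0\sim\mu$.

**Lipschitz MDPs.** Let $L_p,L_r>0$ and $L_\pi\ge0$.

**Assumption 1** (Lipschitz MDP). *The reward is $L_r$-LC, and $\mathcal W(p(\cdot|x),p(\cdot|y))\le L_p\,d(x,y)$ for all $x,y\in\mathcal S\times\mathcal A$.*

**Assumption 2** (Lipschitz Policy). *For all $s,s'\in\mathcal S$, $\mathcal W(\pi(\cdot|s),\pi(\cdot|s'))\le L_\pi\,d_{\mathcal S}(s,s')$.*

We then call the MDP $(L_p,L_r)$-LC and the policy $L_\pi$-LC. The *expansion factor* and the *critical exponent* are

$$
\Lambda:=L_p(1+L_\pi),\qquad 
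\overline\alpha:=\begin{cases}1&\text{if }\gamma\Lambda\le1,\\[2pt] \dfrac{-\log\gamma}{\log\Lambda}&\text{if }\gamma\Lambda>1.\end{cases}
$$

MMR write $\overline\alpha=\min\{1,-\log\gamma/\log\Lambda\}$, which is meaningful for $\Lambda>1$ and then agrees with this definition. Every $\alpha\in(0,\overline\alpha)$ satisfies $\gamma\Lambda^\alpha<1$.

## 3 One Reward at a Time is Enough

The Q-function may fail to be Lipschitz, but each term of the series defining it is Lipschitz. We therefore estimate the terms separately.

**Theorem 1** (Hölder continuity of the Q-function; MMR). *Suppose that Assumptions 1 and 2 hold and that $D<\infty$. Let $0<\alpha<\overline\alpha$ or, more generally, let $\alpha\in(0,1]$ satisfy $\gamma\Lambda^\alpha<1$. Then $Q^\pi$ is $(\alpha,L_{Q^\pi,\alpha})$-HC with*

$$
L_{Q^\pi,\alpha}=\frac{L_rD^{1-\alpha}}{1-\gamma\Lambda^\alpha}.
$$

*Proof.* Let $q_t(x):=\mathbb E_\pi[r(s_t,a_t)\mid(s_0,a_0)=x]$. Its values lie in $[\inf r,\sup r]$, an interval of length at most $L_rD$, and $Q^\pi=\sum_t\gamma^tq_t$.

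Moreover, $q_t$ is $L_r\Lambda^t$-LC. This holds for $q_0=r$. If $q_t$ is $k$-LC, then by (1) the function $v_t(s):=\int q_t(s,a)\,\pi(\mathrm da|s)$ satisfies

$$
|v_t(s)-v_t(s')|\le\int|q_t(s,a)-q_t(s',a)|\,\pi(\mathrm da|s)+k\,\mathcal W(\pi(\cdot|s),\pi(\cdot|s'))\le k(1+L_\pi)\,d_{\mathcal S}(s,s').
$$

By (1) again, $q_{t+1}(x)=\int v_t(s)\,p(\mathrm ds|x)$ is $k\Lambda$-LC.

The minimum of two nonnegative numbers is at most any weighted geometric mean of them, so

$$
|q_t(x)-q_t(y)|\le L_r\min\{D,\ \Lambda^td(x,y)\}\le L_rD^{1-\alpha}\Lambda^{\alpha t}d(x,y)^\alpha. \tag{2}
$$

Multiply by $\gamma^t$ and sum over $t$. ∎

Using $v_t$ in place of $q_t$ in (2) shows that $V^\pi$ is $(\alpha,L_{Q^\pi,\alpha}(1+L_\pi)^\alpha)$-HC, which is also the constant of MMR.

Both ingredients have a history. The one-step Lipschitz estimate is that of Rachelson and Lagoudakis (2010); see also Asadi, Misra, and Littman (2018). Playing a uniform bound against a growing Lipschitz bound is the classical way to treat Weierstrass-type series (Hardy 1916) and deterministic discounted control (Bardi and Capuzzo-Dolcetta 1997; Bernstein and Shimkin 2010). A related trade-off appears for average-cost problems in Kara and Yüksel (2023).

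The closest proof we know is that of Harder and Peitz (2024). They assume that the trajectories from all initial states live on one probability space, with expected distance growing at most geometrically. They cap this distance by the diameter, optimize the time at which the cap is applied, evaluate the resulting integrals, and distinguish three regimes. Assumptions 1 and 2 do not supply coupled trajectories, so using their argument here would first require constructing couplings. We instead apply the two bounds to the *expected reward*, which needs no coupling. The geometric mean then removes both the splitting time and the cases, and it gives exactly the constant of MMR.

## 4 Error Rate for Imitator Policies

We now compare an expert $\pi_E$ with an imitator $\pi_I$, writing

$$
e(s):=\mathcal W(\pi_E(\cdot|s),\pi_I(\cdot|s)).
$$

If rewards are unbounded, we adopt the usual convention that returns converge absolutely, that $V^{\pi_I}(s_t)$ is integrable under the expert, and that $\gamma^t\,\mathbb E_{\pi_E}[V^{\pi_I}(s_t)]\to0$. This is automatic for bounded rewards. MMR use it implicitly through the performance difference lemma, and Appendix B shows that the limit condition cannot be dropped.

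**Theorem 2** (Optimal error rate for BC; MMR).

*(i) In any MDP, if $Q^{\pi_I}$ is $(\alpha,L)$-HC, then*

$$
J^{\pi_E}-J^{\pi_I}\le\frac{L}{1-\gamma}\,\mathbb E_{s\sim d^{\pi_E}}\big[e(s)^\alpha\big].
$$

*(ii) For every $\gamma,L_p,L_r,L_\pi$, there are an $(L_p,L_r)$-LC MDP with $D<\infty$, an expert, and a constant $c>0$ with the following property. For each $\varepsilon\in(0,1]$, some $L_\pi$-LC imitator has $e\equiv\varepsilon$ and*

$$
J^{\pi_E}-J^{\pi_I}\ge c\,\varepsilon^{\overline\alpha}.
$$

*Hence no bound of the form (i) with $\alpha>\overline\alpha$ holds uniformly over $L_\pi$-LC imitators, whatever the constant.*

### 4.1 The Upper Bound

Part (i) assumes no regularity of the MDP, so here we do have to integrate a Hölder function. MMR prove the next inequality with couplings, crediting a Stack Exchange discussion. We reduce it to (1) by the classical Lipschitz envelope (McShane 1934).

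**Lemma 1.** *If $f$ is $(\alpha,L)$-HC and integrable under $\nu$ and $\nu'$, then $\int f\,\mathrm d\nu-\int f\,\mathrm d\nu'\le L\,\mathcal W(\nu,\nu')^\alpha$.*

*Proof.* We may assume that $\mathcal W(\nu,\nu')$ is finite. Take $w>\mathcal W(\nu,\nu')$, and let $u\mapsto b+ku$ be the tangent at $w$ to the concave function $u\mapsto Lu^\alpha$. Then $f(x)\le f(y)+b+k\,d(x,y)$ for all $x,y$. Hence

$$
g(x):=\inf_y\{f(y)+k\,d(x,y)\}
$$

satisfies $f-b\le g\le f$, and it is $k$-LC as an infimum of $k$-LC functions. By (1),

$$
\int f\,\mathrm d\nu-\int f\,\mathrm d\nu'\le b+\int g\,\mathrm d\nu-\int g\,\mathrm d\nu'\le b+kw=Lw^\alpha .
$$

Let $w\downarrow\mathcal W(\nu,\nu')$. ∎

*Proof of Theorem 2(i).* Write $Q=Q^{\pi_I}$ and $V=V^{\pi_I}$. Telescoping along the expert's trajectory and then conditioning on $s_t$ gives the identity of Kakade and Langford (2002):

$$
\begin{aligned}
J^{\pi_E}-J^{\pi_I}&=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi_E}\big[r(s_t,a_t)+\gamma V(s_{t+1})-V(s_t)\big]\\
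&=\frac1{1-\gamma}\,\mathbb E_{s\sim d^{\pi_E}}\Big[\int Q(s,a)\big(\pi_E(\mathrm da|s)-\pi_I(\mathrm da|s)\big)\Big].
\end{aligned} \tag{3}
$$

By Lemma 1, the inner integral is at most $L\,e(s)^\alpha$. ∎

**Remark 1.** If the MDP and the imitator satisfy the hypotheses of Theorem 1, even Lemma 1 is unnecessary. The two estimates on the imitator's $q_t$ give

$$
\int q_t(s,a)\big(\pi_E(\mathrm da|s)-\pi_I(\mathrm da|s)\big)\le L_r\min\{D,\ \Lambda^te(s)\}. \tag{4}
$$

Taking the geometric mean as in (2) and summing in (3) yields part (i) with $L=L_{Q^{\pi_I},\alpha}$.

### 4.2 The Tightness of the Critical Exponent

For the lower bound, we let the environment amplify an initial error at rate $\Lambda$.

**Example 1.** Let $\mathcal S=[0,1]$, $\mathcal A=[0,1+L_\pi]$, and $\mu=\delta_0$. The transitions, rewards, and policies are deterministic:

$$
s'=\min\{1,\ L_p(s+a)\},\qquad r(s,a)=-L_r(s+a),\qquad \pi_\varepsilon(s)=L_\pi s+\varepsilon\quad(0\le\varepsilon\le1).
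$$

The MDP is $(L_p,L_r)$-LC, and every $\pi_\varepsilon$ is $L_\pi$-LC.

*Proof of Theorem 2(ii).* In Example 1, take $\pi_E=\pi_0$ and $\pi_I=\pi_\varepsilon$, so that $e\equiv\varepsilon$. The expert stays at $0$ and earns $0$. Along the imitator's trajectory, $z_t:=s_t+a_t\ge0$ satisfies

$$
z_0=\varepsilon,\qquad z_{t+1}=\min\{1+L_\pi,\ \Lambda z_t\}+\varepsilon,\qquad J^{\pi_E}-J^{\pi_I}=L_r\sum_{t\ge0}\gamma^tz_t. \tag{5}
$$

If $\gamma\Lambda\le1$, the term $t=0$ already equals $L_r\varepsilon^{\overline\alpha}$.

Otherwise, $\Lambda>1$ and $\gamma=\Lambda^{-\overline\alpha}$. Let $n\ge0$ be the largest integer with $\Lambda^n\varepsilon\le1$. Then $z_t\ge\Lambda^t\varepsilon$ for $t\le n$, and so $z_{n+1}\ge1$. The term $t=n+1$ is therefore at least

$$
L_r\gamma^{n+1}=\gamma L_r(\Lambda^{-n})^{\overline\alpha}\ge\gamma L_r\,\varepsilon^{\overline\alpha}.
$$

The last assertion of the theorem follows by letting $\varepsilon\to0$. ∎

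Example 1 is a variant of the clipped linear system of MMR, who estimate the whole series. Linear feedback, and the idea of discarding the terms before saturation, appear in the examples of Wang, Herbert, and Gao (2023).

If we keep the minimum in (4), we also obtain the rate at the critical exponent. Define

$$
\omega(\varepsilon):=L_r\sum_{t\ge0}\gamma^t\min\{D,\ \Lambda^t\varepsilon\}.
$$

**Proposition 3.** *Consider an $(L_p,L_r)$-LC MDP with $0<D<\infty$ and an $L_\pi$-LC imitator, and put $\varepsilon:=\mathbb E_{s\sim d^{\pi_E}}[e(s)]$. Then*

$$
J^{\pi_E}-J^{\pi_I}\le\frac{\omega(\varepsilon)}{1-\gamma},
$$

*while in Example 1 we have $J^{\pi_0}-J^{\pi_\varepsilon}\ge\omega(\varepsilon)/2$. As $\varepsilon\to0$, the order of $\omega(\varepsilon)$ is $\varepsilon$ if $\gamma\Lambda<1$, $\varepsilon\log(1/\varepsilon)$ if $\gamma\Lambda=1$, and $\varepsilon^{\overline\alpha}$ if $\gamma\Lambda>1$.*

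Appendix A contains the proof, on which Theorems 1 and 2 do not depend. These are the three regimes that Harder and Peitz (2024) found for the modulus of continuity of the value function.

## 5 Conclusions

We have reproved the Hölder continuity theorem and the optimal error rate of MMR from the definition of the Wasserstein distance alone. The simplification comes from estimating each expected reward before summing over time, so that the Lipschitz assumptions apply exactly as they are stated. The argument relies on the linearity of policy evaluation. It therefore does not replace the iterative proofs of Wang, Blanchet, and Glynn (2026) and Chen, Isik, and Milz (2026), which concern optimal value functions.

## References

- Asadi, K.; Misra, D.; and Littman, M. L. 2018. Lipschitz Continuity in Model-based Reinforcement Learning. In *ICML*. arXiv:1804.07193.
- Bardi, M.; and Capuzzo-Dolcetta, I. 1997. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser.
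- Bernstein, A.; and Shimkin, N. 2010. Adaptive-Resolution Reinforcement Learning with Polynomial Exploration in Deterministic Domains. *Machine Learning* 81(3): 359–397.
- Chen, X.; Isik, E. S.; and Milz, J. 2026. Asymptotic Analysis of Empirical Dynamic Programming in Infinite-Horizon Stochastic Optimal Control. arXiv:2607.21520, Lemma A.1.
- Harder, H.; and Peitz, S. 2024. On the Continuity and Smoothness of the Value Function in Reinforcement Learning and Optimal Control. arXiv:2403.14432.
- Hardy, G. H. 1916. Weierstrass's Non-Differentiable Function. *Trans. Amer. Math. Soc.* 17: 301–325.
- Kakade, S.; and Langford, J. 2002. Approximately Optimal Approximate Reinforcement Learning. In *ICML*.
- Kara, A. D.; and Yüksel, S. 2023. Approximations and Learning for Continuous State and Action MDPs under Average Cost Criteria. arXiv:2308.07591.
- Maran, D.; Metelli, A. M.; and Restelli, M. 2023. Tight Performance Guarantees of Imitator Policies with Continuous Actions. In *AAAI*. arXiv:2212.03922.
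- McShane, E. J. 1934. Extension of Range of Functions. *Bull. Amer. Math. Soc.* 40: 837–842.
- Rachelson, E.; and Lagoudakis, M. G. 2010. On the Locality of Action Domination in Sequential Decision Making. In *ISAIM*.
- Wang, S.; Blanchet, J.; and Glynn, P. 2026. Fast Convergence of Policy Regret in Learning Stochastic Optimal Control. arXiv:2605.26361, Theorem 4.
- Wang, T.; Herbert, S.; and Gao, S. 2023. Fractal Landscapes in Policy Optimization. In *NeurIPS*. arXiv:2310.15418.

## Appendix A: Results at the Critical Exponent

*Proof of Proposition 3.* For the upper bound, insert $Q=\sum_t\gamma^tq_t$ and (4) into (3), and use $\mathbb E[\min\{D,\Lambda^te(s)\}]\le\min\{D,\Lambda^t\varepsilon\}$.

For the lower bound, induction in (5) gives $z_t\ge\min\{1+L_\pi,\Lambda^t\varepsilon\}$. Indeed, if $\Lambda<1$, the second entry is always the smaller one. If $\Lambda\ge1$, the inductive step follows from $\Lambda(1+L_\pi)\ge1+L_\pi$. In Example 1, $D=2+L_\pi\le2(1+L_\pi)$, so $z_t\ge\frac12\min\{D,\Lambda^t\varepsilon\}$. Summing proves the claim.

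It remains to find the order of $\omega$. Let $0<\varepsilon\le D$. If $\gamma\Lambda<1$, then $L_r\varepsilon\le\omega(\varepsilon)\le L_r\varepsilon/(1-\gamma\Lambda)$. If $\gamma\Lambda\ge1$, then $\Lambda>1$ and $\gamma=\Lambda^{-\overline\alpha}$. With $n$ the largest integer such that $\Lambda^n\varepsilon\le D$,

$$
\frac{\omega(\varepsilon)}{L_r}=\varepsilon\sum_{t=0}^n(\gamma\Lambda)^t+\frac{D\gamma^{n+1}}{1-\gamma}.
$$

Here $\Lambda^n$ has order $1/\varepsilon$, so $\gamma^n$ and the second term have order $\varepsilon^{\overline\alpha}$. When $\gamma\Lambda=1$, the first term equals $(n+1)\varepsilon$, which has order $\varepsilon\log(1/\varepsilon)$. When $\gamma\Lambda>1$, it has the order of $\varepsilon(\gamma\Lambda)^n$, that is, $\varepsilon^{\overline\alpha}$. ∎

## Appendix B: Negative Result for Unbounded Rewards

We show that Theorem 2(i) can fail without the condition $\gamma^t\,\mathbb E_{\pi_E}[V^{\pi_I}(s_t)]\to0$.

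Let $0<\gamma<1$ and $0<\eta<1-\gamma$, and take $\mathcal S=[0,\infty)$, $\mathcal A=\{0,\eta\}$, and $\mu=\delta_1$. In state $s$, action $0$ pays $0$ and leads to $s/\gamma$, while action $\eta$ pays $-s$ and leads to $0$. The expert always plays $0$, and the imitator always plays $\eta$.

Then $Q^{\pi_I}(s,a)=-s$ is $1$-LC and $e\equiv\eta$, yet $J^{\pi_E}-J^{\pi_I}=1>\eta/(1-\gamma)$. Along the expert's trajectory, $\gamma^tV^{\pi_I}(s_t)=-1$ for all $t$.
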